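# Convergence of Integral Functionals under a Tail Condition: a Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mosco-epi-convergence theorem in the 1990 working paper of Lucchetti and Wets is false as printed. We give a counterexample and prove the theorem under one additional tail condition. That condition is automatic when the integrand is bounded below or the sample space is bounded, and it is necessary when the integrand is weakly sequentially continuous on its domain. The proof rests on one elementary lemma.

**Keywords:** epi-convergence, integral functionals, narrow convergence, Fatou's lemma, Lipschitz envelopes

When the probability measure in a stochastic optimization problem is approximated, epi-convergence of the integral functionals ensures that limits of solutions are solutions. Lucchetti and Wets [**5**, theorem 14] assert Mosco-epi-convergence when the measures converge narrowly and six conditions hold. That statement cannot be proved as printed, because it fails for a linear integrand on the unit ball of $\ell^2$ (section 2). All our references are to the working paper; we have not seen the later journal version.

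Under the original conditions we prove pointwise convergence [**5**, theorem 13], and the lower epi-limit inequality with an explicit tail term. Mosco-epi-convergence follows when that term is nonnegative. This additional requirement is met in both applications in [**5**], and whenever the inequality missing from the original proof is true (section 3).

The heart of the matter is Fatou's lemma for varying measures, cf. Serfozo [**6**] and [**5**, lemma 11]. The closest earlier argument, and the simplest direct one we know, is that of Feinberg, Kasyanov and Zadoianchuk [**3**, theorem 1.1]. They take the lower semicontinuous (lsc) hull of $\inf_{\nu\ge k}g^\nu$, invoke the Portmanteau inequality for lsc functions, and let $k\to\infty$. A further truncation handles uniformly integrable negative parts [**1**, theorem 2.4], and epi-convergence on metric spaces is deduced in [**2**, theorem 3.7]; see also Zervos [**7**]. Another familiar route passes through Skorokhod's representation theorem, which then carries the difficulty.

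We keep the infimum over $\nu\ge k$ from [**3**], but take its $k$-Lipschitz envelope, with the same index $k$. The definition of narrow convergence applies directly to this function, and a single monotone limit finishes the argument. The same lemma yields both halves of epi-convergence. No Portmanteau theorem or representation theorem is needed, nor the level-set partitions, set limits and semicontinuous minorants of [**5**].

The envelope itself is classical (Baire, Pasch, Hausdorff). It is a standard tool for proving the Portmanteau inequality, and it is applied in the decision variable by Hess [**4**] and in [**2**]. The simplification lies in merging the two approximations.

## 1. Framework and general results

Let $(S,d)$ be a metric space, and let $\mu,\mu^\nu$, $\nu\in\mathbb N$, be Borel probability measures on $S$. We assume that $\mu^\nu\to\mu$ *narrowly*: $\int\varphi\,d\mu^\nu\to\int\varphi\,d\mu$ for every bounded continuous $\varphi$. Let $X$ be a Banach space with closed unit ball $\mathbb B_X$. (In [**5**], $S$ is Polish and $X$ is separable and reflexive; we do not need this.) For $f:X\times S\to(-\infty,\infty]$, set

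$$Ef(x):=\int_S f(x,s)\,\mu(ds),\qquad E^\nu f(x):=\int_S f(x,s)\,\mu^\nu(ds).$$

The functionals $E^\nu f$ *Mosco-epi-converge* to $Ef$ if, for every $x\in X$,

(i) $\liminf_\nu E^\nu f(x^\nu)\ge Ef(x)$ whenever $x^\nu\to x$ weakly;

(ii) $\limsup_\nu E^\nu f(\hat x^\nu)\le Ef(x)$ for some sequence $\hat x^\nu\to x$ strongly.

The first six conditions are those of [**5**], with the same numbers.

**Condition 1.** *The function $f$ is a normal integrand, and it is finite exactly on $D\times S$, where $D\subset X$ is nonempty and weakly closed.*

Normality means that $s\mapsto\operatorname{epi}f(\cdot,s)$ is closed-valued and measurable. We only use the assumption on the domain.

**Condition 2.** *If $x^k\to x$ weakly and $s^k\to s$, then $\liminf_k f(x^k,s^k)\ge f(x,s)$.*

Equivalently, the level sets $\{f\le\alpha\}$ are sequentially closed for this convergence. In particular, each $f(x,\cdot)$ is lsc, hence Borel.

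**Condition 3.** *The function $|f|$ is bounded on $H\times K$ whenever $H\subset D$ and $K\subset S$ are bounded.*

**Condition 4.** *There are upper semicontinuous (usc) functions $u_r:S\to\overline{\mathbb R}$, $r\ge0$, and a measurable $h$ with $\int h\,d\mu>-\infty$, such that $h\le u_r\le f(x,\cdot)$ for all $x\in r\mathbb B_X$.*

This condition plays no role in the present section.

**Condition 5.** *For $x\in D$ and $\alpha\in\mathbb R$, the boundary of $\{s\mid f(x,s)<\alpha\}$ is $\mu$-null.*

As in [**5**], condition 5 may be replaced throughout by the following one.

**Condition 5(alt).** *For $x\in D$, the function $f(x,\cdot)$ is continuous.*

Call a measurable function $w$ *tight* if for each $\varepsilon>0$ there is a bounded set $B_\varepsilon$ with $\int_{S\setminus B_\varepsilon}|w|\,dQ<\varepsilon$ for all $Q\in\{\mu,\mu^1,\mu^2,\dots\}$.

**Condition 6.** *For $x\in D$, the function $f(x,\cdot)$ is tight.*

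By conditions 3 and 6, $f(x,\cdot)$ is integrable for all these measures when $x\in D$. Outside $D$, all the functionals equal $+\infty$.

Condition 6 controls the tails for one $x$ at a time, whereas (i) involves a moving point. To measure the difference, fix $s_0\in S$ and, for $\rho\in\mathbb N$, define the continuous cutoffs

$$\theta_\rho(s):=\min\{1,(d(s,s_0)-\rho)^+\},\qquad \chi_\rho:=1-\theta_\rho .$$

Each $\chi_\rho$ has bounded support, and $\theta_\rho$ vanishes on any given bounded set once $\rho$ is large. The *tail term* of a sequence of $\mu^\nu$-integrable functions $g^\nu$ is

$$\tau\{g^\nu\}:=\limsup_{\rho\to\infty}\ \liminf_{\nu\to\infty}\int\theta_\rho\, g^\nu\,d\mu^\nu\in[-\infty,\infty].$$

It is $0$ for a constant sequence $g^\nu=g$ with $g$ tight. The next condition is the one we add.

**Condition 7.** *For every weakly convergent sequence $\{x^\nu\}$ in $D$, one has $\tau\{f(x^\nu,\cdot)\}\ge0$.*

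One lemma is needed.

**Lemma 8.** *Let $g,g^\nu:S\to\mathbb R$ be Borel functions, equi-bounded on bounded sets and integrable for $\mu,\mu^\nu$ respectively. Suppose that, for $\mu$-almost every $s$,*

$$\liminf_{k\to\infty} g^{\nu_k}(t_k)\ge g(s)\quad\text{whenever }\nu_k\to\infty\text{ and }t_k\to s. \tag{1}$$

*Then*

$$\liminf_{\nu\to\infty}\int g^\nu\,d\mu^\nu\ \ge\ \int g\,d\mu+\tau\{g^\nu\}.$$

**Proof.** Fix $\rho$, choose $M$ with $|\chi_\rho g^\nu|\le M$ for all $\nu$, and set

$$\varphi_k(s):=\inf\{\chi_\rho(t)g^\nu(t)+k\,d(s,t)\mid \nu\ge k,\ t\in S\}.$$

These functions are $k$-Lipschitz, bounded below by $-M$, and nondecreasing in $k$. Taking $t=s$ shows that $\varphi_k\le\chi_\rho g^\nu\le M$ for $\nu\ge k$.

Let $s$ satisfy (1), and choose $\nu_k\ge k$ and $t_k$ attaining the infimum to within $1/k$. Then $k\,d(s,t_k)\le2M+1$, so $t_k\to s$. Since $\chi_\rho$ is continuous and nonnegative, (1) gives

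$$\lim_k\varphi_k(s)\ge\liminf_k\chi_\rho(t_k)g^{\nu_k}(t_k)\ge\chi_\rho(s)g(s).$$

Narrow convergence, followed by monotone convergence, now yields

$$\liminf_\nu\int\chi_\rho g^\nu\,d\mu^\nu\ \ge\ \sup_k\lim_\nu\int\varphi_k\,d\mu^\nu\ =\ \sup_k\int\varphi_k\,d\mu\ \ge\ \int\chi_\rho g\,d\mu. \tag{2}$$

Because $\chi_\rho+\theta_\rho=1$, it follows that

$$\liminf_\nu\int g^\nu\,d\mu^\nu\ \ge\ \int\chi_\rho g\,d\mu+\liminf_\nu\int\theta_\rho g^\nu\,d\mu^\nu .$$

Take the upper limit as $\rho\to\infty$, using dominated convergence for the first term on the right. □

**Theorem 9. Pointwise convergence.** *Under conditions 1–3, 5 and 6, $E^\nu f(x)\to Ef(x)$ for every $x\in X$.*

**Proof.** We may assume $x\in D$. The function $g=f(x,\cdot)$ is lsc. By condition 5, almost every $s$ lies on none of the boundaries of the sets $\{g<\alpha\}$, $\alpha\in\mathbb Q$. Such an $s$ is interior to each of these sets that contains it, so $g$ is usc at $s$. Thus $g$ is continuous at $\mu$-almost every point, as it also is under condition 5(alt).

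Apply lemma 8 to the constant sequences $g$ and $-g$. Their tail terms vanish by condition 6. □

**Theorem 10. Mosco-epi-convergence.** *Under conditions 1–3, 5 and 6, every sequence $\{x^\nu\}$ in $D$ with weak limit $x$ satisfies*

$$\liminf_{\nu\to\infty}E^\nu f(x^\nu)\ \ge\ Ef(x)+\tau\{f(x^\nu,\cdot)\}. \tag{3}$$

*If condition 7 also holds, then $E^\nu f$ Mosco-epi-converges to $Ef$.*

**Proof.** The limit $x$ lies in $D$, and a weakly convergent sequence is bounded. Hence $g^\nu=f(x^\nu,\cdot)$ and $g=f(x,\cdot)$ are equi-bounded on bounded sets by condition 3. They satisfy (1) by condition 2, so lemma 8 gives (3).

Now assume condition 7, and let $x^\nu\to x$ weakly in $X$. If $x\notin D$, then eventually $x^\nu\notin D$, and both sides of (i) are $+\infty$. If $x\in D$, replace each $x^\nu\notin D$ by $x$. This preserves weak convergence and does not increase $E^\nu f(x^\nu)$, so (i) follows from (3). Theorem 9 gives (ii) with $\hat x^\nu=x$. □

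## 2. A linear counterexample

We show that conditions 1–6 alone do not imply Mosco-epi-convergence. Let $S=\{1,2,\dots\}$ with the usual distance, $X=\ell^2$ and $D=\mathbb B_X$. With $\delta_\nu$ the unit mass at $\nu$, put

$$\mu(\{s\})=2^{-s},\qquad \mu^\nu=\Big(1-\frac1\nu\Big)\mu+\frac1\nu\,\delta_\nu,\qquad 
f(x,s)=\begin{cases}-s\,x_s&\text{if }x\in D,\\ +\infty&\text{otherwise.}\end{cases}$$

The space $S$ is Polish, $X$ is separable and reflexive, and $\mu^\nu\to\mu$ even in total variation.

Conditions 1, 2, 5 and 5(alt) hold because $S$ is discrete, $D$ is weakly closed, and the coordinates are weakly continuous. On $D\times S$ we have $|f(x,s)|\le s$. This gives condition 3, and also condition 4 with $h(s)=u_r(s)=-s$, for which $\int h\,d\mu=-2$. Condition 6 holds because, for $x\in D$ and $Q\in\{\mu,\mu^1,\mu^2,\dots\}$,

$$\int_{\{s>N\}}|f(x,s)|\,Q(ds)\le\sum_{s>N}s\,2^{-s}+\sup_{j>N}|x_j|,$$

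and the right side tends to $0$ as $N\to\infty$.

Let $a=(s2^{-s})_{s\ge1}\in\ell^2$. For $x\in D$,

$$Ef(x)=-\langle a,x\rangle,\qquad E^\nu f(x)=-\Big(1-\frac1\nu\Big)\langle a,x\rangle-x_\nu .$$

The unit vectors $e^\nu$ converge weakly to $0$, but

$$\lim_\nu E^\nu f(e^\nu)=-1<0=Ef(0).$$

Thus (i) fails. The optimal values also have the wrong limit:

$$\min E^\nu f=-\|(1-\tfrac1\nu)a+e^\nu\|\ \longrightarrow\ -\sqrt{\|a\|^2+1}\ <\ -\|a\|=\min Ef.$$

The example locates the gap in the proof of [**5**, theorem 14]. That proof applies Fatou's inequality to $f(x^\nu,\cdot)-u_r$. To add $u_r$ back, one needs

$$\liminf_\nu\int u_r\,d\mu^\nu\ \ge\ \int u_r\,d\mu, \tag{4}$$

but the inequality invoked there is $\limsup_\nu\int u_r\,d\mu^\nu\le\int u_r\,d\mu$. In our example the left side of (4) is $-3$ and the right side is $-2$.

**Remark.** The failure also occurs in dimension one. Keep $S$, the measures, $h$ and $u_r$, and take $X=D=\mathbb R$ and $f(x,s)=-s\,(1-|sx-1|)^+$. This function is continuous, satisfies $-s\le f\le0$, and vanishes for large $s$ when $x$ is fixed. So conditions 1–6 hold, yet $E^\nu f(1/\nu)\le-1<0=Ef(0)$.

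## 3. The scope of the tail condition

This section is not needed for theorems 9 and 10. It shows how much condition 7 asks, beginning with a class of integrands for which it cannot be weakened.

**Proposition 11.** *Assume conditions 1–3, 5 and 6. Suppose that $f$ is sequentially continuous on $D\times S$, with the weak topology on $D$. Then equality holds in (3), and $E^\nu f$ Mosco-epi-converges to $Ef$ if and only if condition 7 holds.*

**Proof.** Let $x^\nu\to x$ weakly in $D$, and put $g^\nu=f(x^\nu,\cdot)$ and $g=f(x,\cdot)$. Inequality (2) applies to these functions and to their negatives, so $\int\chi_\rho g^\nu\,d\mu^\nu\to\int\chi_\rho g\,d\mu$. Hence, for every $\rho$,

$$\liminf_\nu E^\nu f(x^\nu)=\int\chi_\rho g\,d\mu+\liminf_\nu\int\theta_\rho g^\nu\,d\mu^\nu .$$

Letting $\rho\to\infty$ gives equality in (3). Thus (i) implies condition 7. The converse is theorem 10. □

Theorem 10 also contains several other natural corrections of the original statement. We write $t^-=\max\{-t,0\}$.

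**Proposition 12.** *Under conditions 1–6, each of the following implies condition 7:*

*(a) $S$ is bounded, or $f$ is bounded below;*

*(b) $h$ is tight, or $u_r$ is tight for arbitrarily large $r$;*

*(c) every weakly convergent sequence $\{x^\nu\}$ in $D$ satisfies*

$$\lim_{c\to\infty}\limsup_\nu\int(f(x^\nu,\cdot)+c)^-\,d\mu^\nu=0;$$

*(d) inequality (4) holds for arbitrarily large $r$.*

Case (c) covers the asymptotic uniform integrability of negative parts used in [**1**, **2**], imposed here along weakly convergent sequences.

**Proof.** Let $\{x^\nu\}\subset D$ converge weakly, put $g^\nu=f(x^\nu,\cdot)$, and write $\tau=\tau\{g^\nu\}$. In cases (b) and (d), choose $r\ge\sup_\nu\|x^\nu\|$ for which the hypothesis holds.

For $c\ge0$ we have $\theta_\rho g^\nu\ge-c\,\theta_\rho-(g^\nu+c)^-$. Moreover, $\lim_\nu\int\theta_\rho\,d\mu^\nu=\int\theta_\rho\,d\mu$, which tends to $0$ as $\rho\to\infty$. Therefore

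$$\tau\ge-\limsup_\nu\int(g^\nu+c)^-\,d\mu^\nu. \tag{5}$$

This settles (c), and the case where $f$ is bounded below. If $S$ is bounded, then $\theta_\rho=0$ for large $\rho$, which completes (a).

In case (b), the $g^\nu$ have a common tight minorant $w$. Then $\int\theta_\rho g^\nu\,d\mu^\nu\ge-\int\theta_\rho|w|\,d\mu^\nu$, and the right side tends to $0$ as $\rho\to\infty$, uniformly in $\nu$.

In case (d), $h\le u_r\le g^1$. So $u_r$ is $\mu$-integrable, and its $\mu^\nu$-integrals are defined in $[-\infty,\infty)$. The function $v=\max\{u_r,-c\}$ is usc and satisfies $-c\le v\le|g^1|$. Lemma 8 therefore applies to the constant sequence $-v$, whose tail term is nonnegative because $g^1$ is tight. It gives $\limsup_\nu\int v\,d\mu^\nu\le\int v\,d\mu$. Since $(g^\nu+c)^-\le(u_r+c)^-=v-u_r$, inequalities (4) and (5) yield

$$\tau\ge-\int(v-u_r)\,d\mu=-\int(u_r+c)^-\,d\mu .$$

The right side tends to $0$ as $c\to\infty$. □

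**Remark.** The optimal control problem in [**5**, section 2] has $S=[0,1]$, and the mid-course maneuver problem in [**5**, section 3] has $f\ge0$. By case (a), neither application needs any assumption beyond conditions 1–6.
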